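\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The factor $2^k$ in doubling for sparse algebraic Riccati equations cannot be removed unless the strong exponential time hypothesis fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupled structure-preserving doubling algorithm (dSDA) builds the $k$-th doubling iterate of a sparse algebraic Riccati equation of order $n$ from $2^k$ Krylov blocks. We show that, under the strong exponential time hypothesis (SETH), the resulting cost $n2^k$ is essentially optimal in the worst case for $2^k\le n$, among all algorithms. For $0<\alpha\le1$ we consider stable, polynomially conditioned equations, in discrete or continuous time, with one input, one output, small gain, and a sparse quasi-triangular state matrix whose transients last about $n^\alpha$ steps. The dSDA computes their feedback in time $n^{1+\alpha+o(1)}$. Under SETH, for any $\delta>0$, no algorithm with time $\bigO(n^{1+\alpha-\delta})$ approximates even the norm of the solution or of the feedback within a prescribed power of $n$. The exponent in the conditioning depends on $\alpha$, $\delta$ and that power. Under SETH we also exclude time $\bigO(n^{3/2-\delta})$ for one entry of the solution of a discrete-time equation on a two-dimensional mesh, or of a sparse M-matrix equation.
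\end{abstract}

\section{Introduction}

A doubling algorithm reaches step $2^k$ of a fixed-point iteration in $k$ steps. For algebraic Riccati equations (AREs), the structure-preserving doubling algorithm (SDA) goes back to Anderson~\cite{And}, and its convergence is well understood~\cite{LX}. Each step works with dense $n\times n$ matrices, which is too expensive for large $n$.

For a sparse state matrix and low-rank weights, one would like to keep the $k$ steps and pay about $n$ operations for each. The large-scale SDA in~\cite{LCLW} applies one iterate recursively, at a cost exponential in $k$. Guo, Chu, Liang and Lin~\cite{GCLL} removed this recursion with their decoupled form, the dSDA, which was later equipped with truncation~\cite{GCLL2} and with fast Toeplitz arithmetic~\cite{GL}. However, the Krylov basis of the dSDA has $2^k$ blocks, so the cost is still at least proportional to $n2^k$. ADI-type and rational Krylov methods~\cite{RADI,Sim} need far fewer vectors on many problems, but not on all. This leaves the question whether some other method can do for sparse AREs what doubling does for dense ones.

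In this paper we give a negative answer, conditional on the strong exponential time hypothesis (SETH). We treat discrete-time equations (DAREs), continuous-time equations (CAREs) and M-matrix equations (MAREs). The algorithms considered may be randomized, may use the entries of the coefficients in any way, and need only return one number. The bounds therefore come neither from restricted access to the data nor from the size of the output.

The closest earlier lower bounds are of different kinds. Query bounds, such as those for linear systems in~\cite{DEM}, are unconditional, but apply only to algorithms that see a matrix through its products with vectors. Certain Lyapunov and Riccati problems of exponential dimension, described by circuits, are BQP-complete~\cite{SL,WWLLJ}; this does not determine the exponent of the running time for explicit data. In~\cite{MNSUW}, triangle detection is reduced to the accurate computation of spectral sums. We know of no earlier superlinear bound under SETH for explicitly given sparse Riccati or Lyapunov equations with rank-one data.

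We prove the following results.
\begin{enumerate}
\item For $0<\alpha\le1$ we specify a class of stable, sparse, quasi-triangular DAREs and CAREs with one input, one output and small gain, on which $2^k\approx n^\alpha$ suffices. The dSDA takes time $n^{1+\alpha+o(1)}$ on this class (Theorem~\ref{thm:upper}). Under SETH the exponent $1+\alpha$ cannot be lowered, even for approximating the norm of the solution or of the feedback within a power of $n$ (Theorem~\ref{thm:main}).
\item For the optimal cost, the same conditional bound holds when the state matrix is a contraction (DAREs), or is normal and dissipative (CAREs); see Theorem~\ref{thm:normal}.
\item Under SETH, approximating one entry of the solution has time exponent at least $3/2$ for DAREs with nearest-neighbour coupling on a square mesh (Theorem~\ref{thm:mesh}) and for sparse MAREs (Theorem~\ref{thm:mare}).
\end{enumerate}
All lower bounds concern the worst case. The hard equations are polynomially conditioned, with an exponent that depends on how closely the stated time exponent is approached and on the approximation factor.

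\subparagraph{Notations}
We write $\|\cdot\|$ for the 2-norm, $\oplus$ for the direct sum, $e_j$ for the $j$-th coordinate vector, $\mathrm i$ for the imaginary unit, and $[q]:=\{0,\dots,q-1\}$. The curve $\Gamma$ is the unit circle for DAREs and the imaginary axis for CAREs. For a function $\phi$ on $\Gamma$, let $\|\phi\|_{\Htwo}^2:=\frac1{2\pi}\int_\Gamma|\phi|^2|dz|$ and $\|\phi\|_{\Hinf}:=\sup_\Gamma|\phi|$. Time means bit operations on a random access machine. Matrices are given by their nonzero entries, and an algorithm must succeed with probability at least $2/3$.

\subparagraph{Organization}
Section~\ref{sec:sda} recalls the dSDA and bounds its cost. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:example} illustrates the two main devices, and Section~\ref{sec:conclusions} concludes.

\section{Structure-preserving doubling algorithm}\label{sec:sda}

Let $A\in\mathbb R^{n\times n}$ be stable, in the discrete or continuous sense as appropriate, and let $B,C^{\T}\in\mathbb R^n$. The DARE and the CARE are
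\begin{align}
-X+A^{\T}X(I+BB^{\T}X)^{-1}A+C^{\T}C&=0,\label{eq:dare}\\
A^{\T}X+XA-XBB^{\T}X+C^{\T}C&=0.\label{eq:care}
\end{align}
Throughout, $X\ge0$ is the stabilizing solution. The optimal cost from the initial state $x$ is $x^{\T}Xx$. The feedback gain is $K=(1+B^{\T}XB)^{-1}B^{\T}XA$ for \eqref{eq:dare} and $K=B^{\T}X$ for \eqref{eq:care}. The transfer function is $\Phi(z):=C(zI-A)^{-1}B$.

For DAREs put
\[
\widetilde A:=A,\qquad U_0:=B,\qquad V_0:=C^{\T},\qquad \beta_0:=0.
\]
For CAREs we take the Cayley parameter $1$ and put
\begin{align*}
\widetilde A&:=I+2(A-I)^{-1},& U_0&:=\sqrt2\,(A-I)^{-1}B,\\
V_0&:=\sqrt2\,(A-I)^{-\T}C^{\T},& \beta_0&:=C(A-I)^{-1}B.
\end{align*}
In both cases let $V_j:=\widetilde A^{\T}V_{j-1}$ and $\beta_j:=V_{j-1}^{\T}U_0$ for $j\ge1$, and $\beta_j:=0$ for $j<0$. By \cite[Theorems 3.1 and 3.2]{GCLL}, the SDA iterates $H_k$, which converge to $X$~\cite{LX}, are
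\begin{equation}\label{eq:dsda}
H_k=\widehat V_k(I+Y_k^{\T}Y_k)^{-1}\widehat V_k^{\T},\qquad \widehat V_k:=[V_0,\dots,V_{2^k-1}].
\end{equation}
The recursion for $Y_k$ in~\cite{GCLL} unrolls to $Y_k=[\beta_{i+j+1-2^k}]_{i,j\in[2^k]}$. Hence $Y_k^{\T}Y_k=\mathcal T_k\mathcal T_k^{\T}$ with the Toeplitz matrix $\mathcal T_k:=[\beta_{i-j}]$; see also~\cite{GL}. Its symbol $\sum_j\beta_jx^j$ is $\Phi(1/x)$ for DAREs and $-\Phi(\frac{1+x}{1-x})$ for CAREs, so $\|\mathcal T_k\|\le\|\Phi\|_{\Hinf}$. Moreover, $\widehat V_k\widehat V_k^{\T}$ tends to the observability Gramian $P$, the solution for $B=0$. Passing to the limit in \eqref{eq:dsda} and using Parseval's identity, we get
\begin{equation}\label{eq:gram}
\frac{P}{1+\|\Phi\|_{\Hinf}^2}\le X\le P,\qquad x^{\T}Px=\|C(zI-A)^{-1}x\|_{\Htwo}^2 .
\end{equation}

For $0<\alpha\le1$ and $c\ge1$, let $\mathcal R(\alpha,c)$ be the class of DAREs and CAREs such that
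\begin{enumerate}
\item[(R1)] $A$ has at most $2n$ nonzero entries and is block triangular with diagonal blocks of order at most $2$;
\item[(R2)] the entries of $A,B,C$ are fractions with numerators and denominators of modulus at most $n^c$;
\item[(R3)] $\|\widetilde A^j\|\le n^c(1-n^{-\alpha})^j$ for all $j\ge0$;
\item[(R4)] $\|\Phi\|_{\Hinf}\le1/2$.
\end{enumerate}
The class is narrow on purpose, since a lower bound for it holds for every larger class. By (R1), the eigenvalues of $A$ are known, and every nonsingular shifted system with $A$ is solved in $\bigO(n)$ flops.

\begin{theorem}[Cost of the dSDA]\label{thm:upper}
Fix $\alpha$ and $c$. Let $0<\varepsilon<1/2$ and $\ell:=\log(n/\varepsilon)$. For every equation in $\mathcal R(\alpha,c)$ there is a $k$ with $2^k=\bigO(n^\alpha\ell^2)$ and $\|X-H_k\|\le\varepsilon$. The gain $K$, and $Xv$ for a given $v$ with $\|v\|\le1$, can be computed from \eqref{eq:dsda} with error at most $\varepsilon$ in time $n^{1+\alpha}\ell^{\bigO(1)}$.
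\end{theorem}

\begin{proof}
By (R2) and (R3), $\|V_j\|$ and $|\beta_j|$ are at most $n^{\bigO(1)}(1-n^{-\alpha})^j$. In \eqref{eq:dsda}, replace them by zero for $j>j_0$, and replace the inverse by its Neumann series up to the power $J$. By (R4), suitable $j_0=\bigO(n^\alpha\ell)$ and $J=\bigO(\ell)$ change $H_k$ by at most $\varepsilon/4$, uniformly in $k$. The modified $\mathcal T_k$ is lower triangular with bandwidth $j_0$, so the modified $H_k$ does not depend on $k$ once $2^k>(J+1)j_0$. For such $k$ we have $\|X-H_k\|\le\varepsilon/2$.

Applying the modified $H_k$ to $v$ takes $\bigO(2^k)$ products with $\widetilde A^{\T}$ and vector operations, of $\bigO(n)$ flops each, and $2J$ products with a matrix of order $2^k$. An error made in one product with $\widetilde A^{\T}$, or a residual left in one substitution, is amplified by at most $n^{\bigO(1)}$, because $\sum_j\|\widetilde A^j\|\le n^{c+1}$. Thus $\bigO(\ell)$ bits per number suffice. The gain is obtained from $XB$ after dividing $\varepsilon$ by a power of $n$.
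\end{proof}

\section{Lower bounds for sparse AREs}\label{sec:lower}

A $w$-CNF formula is a conjunction of clauses, each a disjunction of at most $w$ Boolean variables or their negations. We use the usual randomized form of the hypothesis of Impagliazzo and Paturi~\cite{IP}.

\begin{quote}
\textbf{SETH.} For every $\epsilon>0$ there is a $w$ such that no algorithm decides the satisfiability of $w$-CNF formulae in $\nu$ variables in time $\bigO(2^{(1-\epsilon)\nu})$.
\end{quote}

We first write the number of satisfying assignments as the trace of a product of a few sparse matrices. We then make a Riccati equation detect this trace.

\subsection{From a formula to the trace of a sparse product}\label{ssec:trace}

Fix integers $g\ge w\ge1$ and $f\ge0$. In the rest of the paper, $\bigO$-constants may depend on these and on the other fixed parameters, while $q$ is a sufficiently large power of $2$. Let $\mathcal F$ be a $w$-CNF formula with $\#\mathcal F$ satisfying assignments. After adding a bounded number of variables, it has
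\[
\nu=(f+2g)\log_2q
\]
variables. The first $f\log_2q$ of them are encoded by $u\in[q]^f$. The others form $g$ blocks, and the $i$-th block is encoded by a pair $(a_i,b_i)\in[q]^2$. Put $N:=q^g$ and $L:=\binom gw$, and let $I_0,\dots,I_{L-1}$ be the $w$-element subsets of $\{1,\dots,g\}$. Once $u$ is fixed, every clause depends only on the blocks in some $I_t$.

For fixed $u$, we describe a walk on the states
\[
(y,\xi)\in[(L+1)q]^g\times[gLq^2].
\]
The idea is to store only the position $a_i+tb_i$ of each block, about half of its bits, and to guess the velocity $b_i$ afresh at each move. The walk has rounds $t=0,\dots,L-1$, followed by a return.
\begin{enumerate}
\item The first step of round $t$ chooses $b_i^{(t)}\in[q]$ for all $i\in I_t$. It is allowed only if the pairs $(y_i-tb_i^{(t)},b_i^{(t)})$, $i\in I_t$, lie in $[q]^2$ and, together with $u$, satisfy all clauses that involve no other block. It then adds $b_i^{(t)}$ to $y_i$ and $(b_i^{(t)})^2$ to $\xi$, for each $i\in I_t$.
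\item The other $g-w$ steps of round $t$ make the same choice and update for the remaining blocks, one block per step, with no test.
\item The return has $g$ steps. The $i$-th chooses $b_i\in[q]$, subtracts $Lb_i$ from $y_i$, and subtracts $Lb_i^2$ from $\xi$.
\end{enumerate}
Moves that leave the set of states are discarded. There are $h:=L(g-w+1)+g\ge2$ steps in all. Let $M_r(u)$ be the transition matrix of step $r$, with columns indexed by the old state and rows by the new one. Different choices lead to different states, so its entries are $0$ or $1$. We keep only those columns of $M_1(u)$ and rows of $M_h(u)$ that belong to the $N$ states $(a,0)$ with $a\in[q]^g$. Let $\overline M_r$ be the matrix obtained in the same way without any test.

\begin{lemma}\label{lm:trace}
The matrices $\overline M_1,\dots,\overline M_h$ have $\bigO(q^{g+w+2})$ rows, columns and nonzero entries. We have $M_r(u)\le\overline M_r$ entrywise, each $M_r(u)$ can be formed in time $q^{g+w+2}\nu^{\bigO(1)}$, and
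\[
\sum_{u\in[q]^f}\tr\bigl(M_h(u)\cdots M_1(u)\bigr)=\#\mathcal F .
\]
\end{lemma}

\begin{proof}
There are $\bigO(q^{g+2})$ states and at most $q^w$ moves from each, which gives the bounds. The trace counts the walks that start and end at the same state $(a,0)$. Such a walk satisfies
\[
\sum_tb_i^{(t)}=Lb_i\quad(1\le i\le g),\qquad \sum_{i,t}(b_i^{(t)})^2=L\sum_ib_i^2 .
\]
Consequently
\begin{equation}\label{eq:convex}
\sum_{i,t}(b_i^{(t)}-b_i)^2=L\sum_ib_i^2-2L\sum_ib_i^2+L\sum_ib_i^2=0 .
\end{equation}
So $b_i^{(t)}=b_i$ for all $t$, and round $t$ starts at $y=a+tb$. Every test therefore examines the same assignment $(u,a,b)$, which satisfies $\mathcal F$. Conversely, a satisfying assignment defines one walk with $b_i^{(t)}=b_i$. This walk stays in the set of states, passes all tests, and returns to $(a,0)$.
\end{proof}

Let $M_1$ be the block column of the $M_1(u)$, let $M_h$ be the block row of the $M_h(u)$, and let $M_r:=\bigoplus_uM_r(u)$ for $1<r<h$. These matrices have $\bigO(q^{f+g+w+2})$ rows, columns and nonzero entries, and
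\begin{equation}\label{eq:M}
M:=M_h\cdots M_1\in\mathbb Z_{\ge0}^{N\times N},\qquad \tr M=\#\mathcal F .
\end{equation}
We number the rows and columns of $M$ from $1$ to $N$.

\begin{remark}
The convexity argument \eqref{eq:convex} is Behrend's~\cite{Beh}. It has been used to test equality around a cycle with half of the bits on each edge~\cite{AES,VC}, and to enforce consistency in reductions from satisfiability~\cite{ABHS}. The point here is that the test can be run a few blocks at a time, so all its matrices are sparse. Lower bounds for cycles in sparse graphs were derived from other hypotheses in~\cite{LVW}, and the nearly quadratic hardness of finding a directed cycle of fixed length is a separate hypothesis in~\cite{AHRVW}. Lemma~\ref{lm:trace}, with $f=0$ and the first and last layers of states identified, derives that hypothesis from SETH. We are not aware of an earlier derivation.
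\end{remark}

\subsection{Lower bound for DAREs and CAREs}\label{ssec:main}

With a single input and a single output, we must separate the diagonal of $M$ from its other entries. We give each index its own frequency, and put narrow filters before and after $M$.

Fix $0<\alpha\le1$, $\tau>0$ and $g\ge w$. Set
\begin{equation}\label{eq:param}
\theta:=\Bigl\lceil\frac{g+2}\alpha\Bigr\rceil+w+3,\qquad f:=\theta-g-w-3,\qquad n:=q^\theta,\qquad \rho:=\frac1{4qN},
\end{equation}
and fix an integer $p>\theta(2h+\tau+3)$. For large $q$ we have $1/n\le n^{-\alpha}\le q^{-g-2}\le\rho/9$, and the $M_r$ have $\bigO(n/q)$ rows, columns and nonzero entries. Let $W_r:=M_r/n$ and $W:=W_h\cdots W_1=M/n^h$. Every partial product $W_h\cdots W_r$ is nonnegative, with entry sum at most $1$.

\subsubsection{Construction of the equation}

For $-N\le j\le N$ define
\begin{align*}
\zeta_j&:=\frac{N+\mathrm ij}{N-\mathrm ij},&\lambda_j&:=(1-\rho)\zeta_j&&\text{for DAREs},\\
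\zeta_j&:=\mathrm ij/N,&\lambda_j&:=\zeta_j-\rho&&\text{for CAREs},
\end{align*}
and $\phi_j(z):=\rho/(z-\lambda_j)$. The distance from $\lambda_j$ to $\Gamma$ is $\rho$, attained at $\zeta_j$, and $\lambda_{-j}=\overline{\lambda_j}$. For $i\ne j$ we have $|\zeta_i-\zeta_j|\ge1/N$, so $|\lambda_i-\lambda_j|\ge1/(2N)=2q\rho$. Also, $\|\phi_j\|_{\Htwo}^2$ equals $\rho/(2-\rho)$ for DAREs and $\rho/2$ for CAREs. Hence
\begin{equation}\label{eq:phi}
\begin{gathered}
\|\phi_j\|_{\Hinf}=1,\qquad \|\phi_j\|_{\Htwo}^2\le\rho,\\
\text{at each $z\in\Gamma$, at most one index $j$ has $|\phi_j(z)|>1/q$.}
\end{gathered}
\end{equation}

Let $\Lambda:=\diag(\lambda_1,\dots,\lambda_N)$. Let $\mathcal A$ be the complex block lower bidiagonal matrix whose diagonal and subdiagonal blocks are, respectively,
\begin{gather*}
\underbrace{\Lambda,\dots,\Lambda}_{p+1},\ \underbrace{\lambda_0I,\dots,\lambda_0I}_{h-1},\ \underbrace{\Lambda,\dots,\Lambda}_{p+1};\\
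\underbrace{q\rho I,\dots,q\rho I}_{p},\ \rho W_1,\dots,\rho W_h,\ \underbrace{\rho I,\dots,\rho I}_{p}.
\end{gather*}
The column $\mathbf b$ has ones in the first block, the row $\mathbf c$ has ones in the last block, and both vanish elsewhere. Block substitution gives
\begin{equation}\label{eq:Psi}
\Psi(z):=\mathbf c(zI-\mathcal A)^{-1}\mathbf b=\frac{q^p}\rho\,\phi_0^{h-1}\sum_{i,j=1}^NW_{ij}(\phi_i\phi_j)^{p+1}.
\end{equation}

To obtain real data, replace each entry $x+\mathrm iy$ of $\mathcal A$ by $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$. Then append a decoupled block $\lambda_0I$ to reach order $n$, and call the result $A$. Let $B$ represent the vector $\kappa\mathbf b$, where $\kappa:=\rho/(2q^p)$, and let $C$ represent the functional $x\mapsto\operatorname{Re}(\mathbf cx)$. Both vanish on the appended block. Then
\begin{equation}\label{eq:real}
\Phi(z)=\tfrac\kappa2\bigl(\Psi(z)+\overline{\Psi(\bar z)}\bigr),\qquad \|B\|^2=\kappa^2N .
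\end{equation}

Conditions (R1) and (R2) hold for large $q$ and a suitable $c$, and (R4) follows from \eqref{eq:Psi} and \eqref{eq:real}. For (R3), write $A=A_{\mathrm d}+E$, where $E$ comes from the subdiagonal blocks, so that $\|E\|\le q\rho$. Let $\Sigma_\eta$ be the diagonal matrix equal to $\eta^tI$ on the $t$-th block ($0\le t\le2p+h$) and to $I$ on the appended block. Then
\[
A':=\Sigma_\eta A\Sigma_\eta^{-1}=A_{\mathrm d}+\eta E .
\]
Take $\eta=1/(2q)$. For DAREs, $\|A'\|\le1-\rho/2$. For CAREs, $A'+A'^{\T}\le-\rho I$ and $\|A'-I\|\le3$, so
\[
\|(A'+I)x\|^2=\|(A'-I)x\|^2+2x^{\T}(A'+A'^{\T})x\le(1-2\rho/9)\|(A'-I)x\|^2 .
\]
In both cases $\|\widetilde A^j\|\le(2q)^{2p+h}(1-\rho/9)^j$, which gives (R3).

\subsubsection{Size of the solution}

\begin{lemma}\label{lm:gap}
For large $q$, the equation constructed above belongs to $\mathcal R(\alpha,c)$, with $c$ independent of $q$ and $\mathcal F$. It can be written down in time $n\nu^{\bigO(1)}$. With $v:=B/\|B\|$, it satisfies
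\[
\|X\|\le n^2\quad\text{if }\#\mathcal F=0,\qquad v^{\T}Xv\ge n^{2\tau+3}\quad\text{if }\#\mathcal F>0 .
\]
\end{lemma}

\begin{proof}
Only the two inequalities remain to be shown.

Suppose that $\#\mathcal F=0$, so that the diagonal of $W$ vanishes by \eqref{eq:M}. The entries of the row $\mathbf c(zI-\mathcal A)^{-1}$ in the first $p+1$ blocks are
\[
\rho^{-1}q^r\phi_0^{h-1}\sum_{i\ne j}W_{ij}\phi_i^{p+1}\phi_j^{r+1},\qquad 0\le r\le p,\quad 1\le j\le N,
\]
and $q^r|\phi_i\phi_j|^r\le1$ on $\Gamma$ by \eqref{eq:phi}. In the middle blocks, the entries are $\rho^{-1}\phi_0^r\sum_i\mu_i\phi_i^{p+1}$, where $r\ge1$ and $\mu$ is a column of a partial product of the $W_t$. In the last $p+1$ blocks, they are $\rho^{-1}\phi_i^r$ with $r\ge1$. So on $\Gamma$ every entry has modulus at most $\rho^{-1}\sum_i\mu_i|\phi_i|$, for some $\mu_i\ge0$ with sum at most $1$. Its squared $\Htwo$-norm is thus at most $1/\rho$. By the Cauchy--Schwarz inequality, the output energy of the complex system from a unit initial state is at most $n/\rho\le n^2$. The output of the real system is the real part of that output. Hence $\|X\|\le\|P\|\le n^2$ by \eqref{eq:gram}.

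Now suppose that $\#\mathcal F>0$, so that $W_{jj}\ge n^{-h}$ for some $j$. Let $z\in\Gamma$ with $|z-\zeta_j|\le\rho$. Then $|\phi_j(z)|\ge1/2$ and $|\phi_0(z)|\ge\rho/2\ge1/n$. By \eqref{eq:phi}, $|\phi_i(z)|\le1/q$ for all $i\ne j$, and so $|\phi_i(\bar z)|=|\phi_{-i}(z)|\le1/q$ for all $i\ge1$. In \eqref{eq:Psi}, the term $(j,j)$ has modulus at least $\rho^{-1}4^{-p-1}q^pn^{-2h}$. The other terms contribute at most $\rho^{-1}$ together, and $|\Psi(\bar z)|\le\rho^{-1}$. By the choice of $p$, for large $q$,
\[
|\Phi(z)|\ge\frac\kappa{2\rho}\bigl(4^{-p-1}q^pn^{-2h}-2\bigr)\ge\kappa n^{\tau+3}.
\]
This holds on an arc of length at least $\rho$. Since $\rho/N\ge n^{-2}$, (R4), \eqref{eq:gram} and \eqref{eq:real} yield
\[
v^{\T}Xv\ge\frac45\,\frac{\|\Phi\|_{\Htwo}^2}{\kappa^2N}\ge\frac45\,\frac{\rho\,n^{2\tau+6}}{2\pi N}\ge n^{2\tau+3}.\qedhere
\]
\end{proof}

\subsubsection{Optimality of the dSDA}

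We say that $x'$ approximates $x\ge0$ within a factor $\chi$ if $x/\chi\le x'\le\chi x$.

\begin{theorem}[Lower bound for DAREs and CAREs]\label{thm:main}
Assume SETH. For all $0<\alpha\le1$, $\delta>0$ and $\tau>0$ there is a $c$ with the following property. No algorithm with time $\bigO(n^{1+\alpha-\delta})$ approximates any one of
\[
\|X\|,\qquad \|K\|,\qquad B^{\T}XB
\]
within a factor $n^\tau$ for all DAREs in $\mathcal R(\alpha,c)$. The same holds for the CAREs in $\mathcal R(\alpha,c)$.
\end{theorem}

\begin{proof}
We may assume $\delta\le\alpha$. Take the $w$ that SETH gives for $\epsilon=\delta/5$, an integer $g\ge(4w+18)/\delta$, and $c$ from Lemma~\ref{lm:gap}. Given a $w$-CNF formula, construct the equation of that lemma.

We have $v^{\T}Xv\le\|Xv\|\le\|X\|$. So these three numbers are all at most $n^2$ if $\#\mathcal F=0$, and all at least $n^{2\tau+3}$ otherwise. The number $\|B\|$ is known, and $B^{\T}XB=\|B\|^2v^{\T}Xv$. For CAREs, $\|K\|=\|B\|\|Xv\|$. For DAREs, $B^{\T}XB\le\|\Phi\|_{\Htwo}^2\le1/4$, and the singular values of $A=A_{\mathrm d}+E$ lie in $[1/2,2]$. So $\|K\|$ approximates $\|B\|\|Xv\|$ within a factor $3$. In every case, an approximation within a factor $n^\tau$ decides satisfiability for large $n$.

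By \eqref{eq:param}, $\theta=f+g+w+3$ and $\alpha\theta\le g+w+6$. Also $2w+9\le\delta\theta/2$ and $\theta\ge(f+2g)/2$. Therefore
\[
\theta(1+\alpha-\delta)\le f+2g+2w+9-\delta\theta\le(1-\delta/4)(f+2g),
\]
that is, $n\le n^{1+\alpha-\delta}\le2^{(1-\delta/4)\nu}$. The construction and the supposed algorithm together take time $\bigO(2^{(1-\delta/5)\nu})$, contrary to the choice of $w$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper}, with $\varepsilon$ a fixed negative power of $n$, separates the two cases of Lemma~\ref{lm:gap} in time $n^{1+\alpha+o(1)}$. The two exponents therefore match. Let $k$ be the number of doubling steps needed for such an accuracy. Taking $\alpha=1$, we see that under SETH no general solver for sparse AREs runs in time $n^{1+o(1)}2^{(1-\delta)k}$, or in time $n^{2-\delta}k^{\bigO(1)}$. For $\alpha<1$ the hard solutions have numerical rank at most $n^{\alpha+o(1)}$, and estimating one number is essentially as expensive as writing down the whole factor $\widehat V_k$.
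\end{remark}

\begin{remark}
The proof of Lemma~\ref{lm:gap} gives gaps of arbitrary polynomial size for $\|P\|$, $\|\Phi\|_{\Htwo}$ and $\|\Phi\|_{\Hinf}$ as well; for the last, note that $\|\Psi\|_{\Hinf}\le1/\rho$ when $\#\mathcal F=0$. So Theorem~\ref{thm:main} also holds for the norm of the solution of a Stein or Lyapunov equation, and for these two system norms.
\end{remark}

The matrices above have polynomial transient growth. For the optimal cost, this is not needed.

\begin{theorem}[Contractive and normal state matrices]\label{thm:normal}
Assume SETH. For all $0<\alpha\le1$, $\delta>0$ and $\tau>0$ there is a $c$ such that no algorithm with time $\bigO(n^{1+\alpha-\delta})$ approximates $B^{\T}XB$ within a factor $n^\tau$ on either of the following classes:
\begin{enumerate}
\item DAREs with $\|A\|\le1-n^{-\alpha}$;
\item CAREs with $\|A\|\le2$ and $A+A^{\T}=-2\rho I$ for some $\rho\ge n^{-\alpha}$.
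\end{enumerate}
In both classes, $A$ has at most $2n$ nonzero entries, $\|B\|,\|C\|\le1$, and (R2) and (R4) hold.
\end{theorem}

\begin{proof}
Start from the system in the proof of Theorem~\ref{thm:main}. By the proof of Lemma~\ref{lm:gap}, $\|\Phi\|_{\Htwo}/\|B\|$ is at most $n$ if $\#\mathcal F=0$, and at least $n^{\tau+3/2}$ otherwise. Keep $B$ and replace $C$ by $C/N$.

For DAREs, replace $A$ by $A_{\mathrm d}+\eta E$ with $\eta=1/(2q)$. Its norm is at most $1-\rho/2$, and the new transfer function is $N^{-1}\eta^{2p+h}\Phi$.

For CAREs, replace $A$ by
\[
A_{\mathrm d}+\eta(E-E^{\T})=\Sigma_\eta(A-\eta^2E^{\T})\Sigma_\eta^{-1}.
\]
Its symmetric part is $-\rho I$. The new transfer function is $N^{-1}\eta^{2p+h}\Phi_\eta$, where $\Phi_\eta(z):=C(zI-A+\eta^2E^{\T})^{-1}B$. The similarity used for (R3) shows that $\|(zI-A)^{-1}\|\le n^{\bigO(1)}/(1+|z|)$ on $\Gamma$, a bound that does not involve the present $\eta$. By the resolvent identity, a suitable fixed negative power $\eta$ of $n$ makes both norms of $\Phi_\eta-\Phi$ at most $\|B\|\le1$.

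In both cases (R4) holds for the new system, and (R2) holds with a larger $c$. By \eqref{eq:gram}, the new value of $B^{\T}XB$ lies between $4/5$ and $1$ times the squared $\Htwo$-norm of the new transfer function. After division by a known number, it is therefore at most $(n+1)^2$ if $\#\mathcal F=0$, and at least $\frac45(n^{\tau+3/2}-1)^2$ otherwise. The time count is that of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:normal}, the cost is polynomially small compared with the norms of the data. That theorem concerns the relative accuracy of one cost, whereas Theorem~\ref{thm:main} also concerns the normwise accuracy of $X$ and $K$.
\end{remark}

\subsection{DAREs on a two-dimensional mesh}

Matrices from partial differential equations have small separators, which the matrices above need not have. We call $A$ a \emph{mesh matrix} if its indices are attached to the points of a square grid, at most four to a point, and $A_{ij}\ne0$ only when $i$ and $j$ belong to neighbouring points.

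Take $f=g$ in Section~\ref{ssec:trace}. There is no room for a separate copy of the walk for each $u$, so we use one copy and encode $u$ by delays. For $u\in[q]^g$ let
\[
\sigma(u):=\sum_{i=1}^gu_i(hq)^{i-1}+(hq)^g\sum_{i=1}^gu_i^2<R:=gq^2(hq)^g .
\]
This is Behrend's encoding, and it is injective. When $h$ of its values are added in base $hq$, the lowest $g$ digits produce no carry. The computation \eqref{eq:convex} then shows that
\begin{equation}\label{eq:avg}
\sigma(u^{(1)})+\dots+\sigma(u^{(h)})=h\sigma(u)\iff u^{(1)}=\dots=u^{(h)}=u .
\end{equation}

We define an acyclic graph in which each edge has a set of admissible lengths, depending on an integer $\Delta\ge hR$. Its layers $0,\dots,h$ are joined according to $\overline M_1,\dots,\overline M_h$, and layer $h+1$ has $N$ further vertices.
\begin{enumerate}
\item An edge of $\overline M_r$ has the lengths $\Delta+\sigma(u)$, for those $u$ for which it is present in $M_r(u)$.
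\item Vertex $i$ of layer $h$ is joined to vertex $i$ of layer $h+1$, with the lengths $2\Delta-h\sigma(u)$ for all $u$.
\item Inside layer $0$ and inside layer $h+1$, vertex $i$ is joined to vertex $i+1$ ($i<N$), with length $\Delta$.
\end{enumerate}
Two such chains were used by Potechin and Shallit~\cite{PS} to turn a closed walk into a walk of prescribed length.

Let $\mathsf s$ be vertex $1$ of layer $0$, let $\mathsf t$ be vertex $N$ of layer $h+1$, and put $T:=(N+h+1)\Delta$. Consider a path from $\mathsf s$ to $\mathsf t$, with a length chosen on each edge, that leaves layer $0$ at $j$ and enters layer $h+1$ at $i$. Its length is
\[
T+(j-i)\Delta+\Bigl(\sum_{r=1}^h\sigma(u^{(r)})-h\sigma(u)\Bigr).
\]
The bracket has modulus less than $\Delta$. By \eqref{eq:avg} and Lemma~\ref{lm:trace}, exactly $\#\mathcal F$ of these paths have length $T$. Finally, add a disjoint path from a vertex $\mathsf s'$ to a vertex $\mathsf t'$, with $N+h+1$ edges of length $\Delta$.

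The graph has at most $m=\bigO(q^{g+w+2})$ vertices and at most $m$ edges. We take $\Delta:=\max\{hR,3m\}=\bigO(q^{g+w+2})$. All lengths lie in $[\Delta,2\Delta]$.

\begin{theorem}[Lower bound on a mesh]\label{thm:mesh}
Assume SETH. For every $\delta>0$ there is a $c$ such that no algorithm with time $\bigO(n^{3/2-\delta})$ computes a prescribed entry of $X$, with error at most $1/4$, for all DAREs in $\mathcal R(1,c)$ whose $A$ is a nilpotent mesh matrix with entries $0$ and $1$.
\end{theorem}

\begin{proof}
Number the vertices of the graph, and separately its edges, by integers from $1$ to $m$. Place vertex $j$ at the point $(2j,0)$ of the grid $\{0,\dots,3\Delta\}^2$. Let edge $r$ go from $j$ to $j'$ and admit the length $d$. Draw the route
\[
(2j,0)\to(2j,r)\to(x,r)\to(2j',r)\to(2j',0),\qquad x:=d+j+j'-r .
\]
Since $2m<x\le3\Delta$, it goes up, right, left and down, and it has exactly $2d$ unit segments.

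The indices of $A$ are the directed unit segments of the grid, each attached to its starting point. Put $A_{\pi'\pi}=1$ if $\pi'$ directly follows $\pi$ on some route, or if $\pi$ goes down into a vertex $(2j,0)$ and $\pi'$ goes up from it. All other entries are zero. Then $A$ is a mesh matrix of order $n=\bigO(q^{2g+2w+4})$, with at most two nonzero entries per column. It can be formed, one grid line at a time, in time $q^{2g+2w+4}\nu^{\bigO(1)}$.

In column $2j$, the upward segments are used only by edges leaving $j$, and the downward segments only by edges entering $j$. The horizontal segments of row $r$ are used only by edge $r$. Identify each vertex with the upward segment that leaves it. Then the walks of $A$ between vertices correspond bijectively to the paths of the graph with chosen lengths, and all lengths are doubled. In particular, $A$ is strictly triangular in a suitable order. A path is determined by its ends and by at most $h+1$ edges between layers, with their lengths. So all powers of $A$ have norm $n^{\bigO(1)}$. Since $A^n=0$, (R3) holds with $\alpha=1$.

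Put $C:=(e_{\mathsf t}+e_{\mathsf t'})^{\T}$. Then $CA^je_{\mathsf s'}$ is $1$ for $j=2T$ and $0$ otherwise, so
\[
e_{\mathsf s}^{\T}Pe_{\mathsf s'}=\sum_{j\ge0}(CA^je_{\mathsf s})(CA^je_{\mathsf s'})=CA^{2T}e_{\mathsf s}=\#\mathcal F .
\]
Let $B:=n^{-c'}e_{\mathsf s}$, with a fixed integer $c'$ so large that (R4) holds and $\|\Phi\|_{\Hinf}^2\|P\|\le1/8$. By \eqref{eq:gram}, $\|X-P\|\le1/8$. An approximation of $e_{\mathsf s}^{\T}Xe_{\mathsf s'}$ with error $1/4$ therefore determines $\#\mathcal F$.

We may assume $\delta\le1/2$. Take $w$ from SETH for $\epsilon=\delta/4$, and $g\ge(3w+6)/\delta$. Then $2^\nu=q^{3g}$ and
\begin{equation}\label{eq:count}
(2g+2w+4)(3/2-\delta)\le3g+3w+6-2\delta g\le3g(1-\delta/3).
\end{equation}
So the supposed algorithm would decide satisfiability in time $\bigO(2^{(1-\delta/4)\nu})$.
\end{proof}

\subsection{Lower bound for MAREs}

In this subsection $A,B,C,D\in\mathbb R^{n\times n}$ are the coefficients of the MARE
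\begin{equation}\label{eq:mare}
XCX-XD-AX+B=0,\qquad \mathcal M:=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},
\end{equation}
where $\mathcal M$ is a nonsingular M-matrix and $X$ is the minimal nonnegative solution. The signs rule out the filters of Section~\ref{ssec:main}. Delays can still be used, although a delay $T$ is now resolved only up to about $\sqrt T$.

Take $f=g$, $n:=q^{2g+w+3}$ and $\Delta:=qN$. Consider the layered graph of $M_1,\dots,M_h$ from \eqref{eq:M}. In its first and in its last layer, join vertex $i$ to vertex $i+1$ by a new path of $\Delta$ edges, for each $i<N$. The graph has $\bigO(n/q)$ vertices and edges. Let $F$ be its adjacency matrix, with columns indexed by the tails of edges, padded with zeros to order $n$.

Let $\mathsf s$ be vertex $1$ of the first layer and $\mathsf t$ vertex $N$ of the last, and put $T:=(N-1)\Delta+h\le N\Delta<n$. For each pair $(i,j)$ there are $M_{ij}$ paths from $\mathsf s$ to $\mathsf t$ that leave the first layer at $j$ and enter the last at $i$. They have length $T+(j-i)\Delta\le2T$, and there are no other paths from $\mathsf s$ to $\mathsf t$.

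\begin{theorem}[Lower bound for MAREs]\label{thm:mare}
Assume SETH. For every $\delta>0$ there is a $c$ such that no algorithm with time $\bigO(n^{3/2-\delta})$ computes a prescribed entry of $X$, with error at most $1/n$, for all MAREs \eqref{eq:mare} in which $\mathcal M$ has at most $4n$ nonzero entries, all equal to $\pm1$, and $\|\mathcal M^{-1}\|\le n^c$. This holds already when $B$ has rank one and $C=0$.
\end{theorem}

\begin{proof}
Let $Z$ be the upper shift matrix, and put $A:=I-F$, $D:=I-Z$, $B:=e_{\mathsf s}e_1^{\T}$ and $C:=0$. Then $I-\mathcal M$ is the adjacency matrix of an acyclic graph with $n^{\bigO(1)}$ paths. So $\mathcal M$ is a nonsingular M-matrix with the stated properties. The equation reads $2X=B+FX+XZ$, and its solution is
\[
X=\sum_{a,b\ge0}\binom{a+b}a2^{-a-b-1}F^aBZ^b .
\]
Thus
\[
e_{\mathsf t}^{\T}Xe_{T+1}=\sum_{a\ge0}\pi_a\,e_{\mathsf t}^{\T}F^ae_{\mathsf s},\qquad \pi_a:=\binom{a+T}a2^{-a-T-1}.
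\]
If $\#\mathcal F>0$, this entry is at least $\pi_T\ge1/(4\sqrt T)\ge1/(4\sqrt n)$. If $\#\mathcal F=0$, only lengths $a\le2T$ with $|a-T|\ge\Delta$ contribute. For these, Hoeffding's inequality for the binomial distribution gives
\[
\pi_a\le\exp\Bigl(-\frac{(a-T)^2}{2(a+T)}\Bigr)\le\exp\Bigl(-\frac{\Delta^2}{6T}\Bigr)\le\exp(-q/6).
\]
The entry is then at most $n^h\exp(-q/6)\le1/n$ for large $q$. So an approximation with error $1/n$ decides satisfiability. Choose $w$ and $g$ as in the proof of Theorem~\ref{thm:mesh}. Since $n\le q^{2g+2w+4}$, the count \eqref{eq:count} completes the proof.
\end{proof}

\section{Illustrative example}\label{sec:example}

The results are asymptotic, and we report no numerical experiments. The two devices behind Theorem~\ref{thm:main} can, however, be checked by hand.

\begin{example}
Run the walk of Section~\ref{ssec:trace} with one block, $q=4$ and two rounds, both of which test that block. Let the first test require $b=0$ and the second $b=2$, so that no assignment passes both. The positions $y=2\to2\to4\to2$ pass both tests and close up, with $b=1$ in the return. The counter ends at $0+4-2=2\ne0$, so this inconsistent walk contributes nothing to the trace.

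Next take two continuous-time filters from Section~\ref{ssec:main}. A residue computation gives
\[
\|\phi_i\phi_j\|_{\Htwo}^2=\frac{\rho^3}{4\rho^2+|\zeta_i-\zeta_j|^2}.
\]
So a diagonal entry of $W$ passes at least $1+4q^2$ times as much energy as an off-diagonal entry of the same size. Repeating the filters turns this ratio into any desired power of $n$, and leaves the decay rate $\rho$ unchanged.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Under SETH, and for $2^k\le n$, the cost $n2^k$ of the dSDA cannot be improved by any power of $n$ in the worst case. This holds for DAREs and CAREs with one input and one output, even when all shifted linear systems are solved in linear time and only a rough estimate of the norm of the solution is wanted. A faster solver must therefore rely on more than sparsity, stability and low-rank weights.

Several questions remain. The hard matrices in Theorems~\ref{thm:main} and~\ref{thm:normal} have many lightly damped modes, and we prove nothing for symmetric state matrices, such as those of heat conduction problems, or for the Bethe--Salpeter problem treated in~\cite{GCLL}. For $2^k>n$ our lower bound stays at $n^{2-\delta}$. We do not claim that the exponent $3/2$ in Theorems~\ref{thm:mesh} and~\ref{thm:mare} is sharp, and we do not know whether $c$ can be chosen independently of $\delta$.

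\end{document}
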